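# An n-th Root Law for Assisted Quantum Data Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The assisted compression rates of a pure-state ensemble depend on which of its states are exactly orthogonal, and so they jump under arbitrarily small perturbations. We ask whether a single-letter formula can give the rate at block length $n$ uniformly over all sources. We find one for finite ensembles with pure side information that the encoder must preserve, both with free entanglement and with free classical communication. At block fidelity $f$, the optimal rate is a convex rate–disturbance function evaluated at the single-letter fidelity $f^{1/n}$. For fixed $f$ the error is $O(\ln|A|\sqrt{\ln n/n})$, where $|A|$ is the signal dimension, and nothing else about the source enters it. For differentiable families of sources of constant rank, we compute how the jump is crossed when the perturbation has size $n^{-1/2}$. In this window the rate depends on the fidelity at first order. Moreover, while asymptotically entanglement saves a blind encoder half as many qubits as classical communication does, in the window it can save arbitrarily many times more. The formula for the entanglement-assisted qubit rate extends to mixed sources.

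## I. Sources that are almost reducible

Schumacher's theorem [1] identifies the entropy of the average state as the qubit rate needed to transmit an ensemble of pure states. This rate is continuous in the ensemble. Continuity is lost once an auxiliary resource is free.

Following Baghali Khanian and Winter [2], let a source emit
$$|\phi_x\rangle=|\psi_x\rangle^A|\sigma_x\rangle^C$$
with probability $p(x)>0$, for $x$ in a finite set $\mathcal X$. Alice has to send $A$ to Bob and keep the side information $C$ intact. The source is *blind* if $C$ is trivial. Join $x$ and $x'$ when $\langle\phi_x|\phi_{x'}\rangle\ne0$, and let $Y=y(X)$ be the connected component of the emitted letter. The source is *reducible* if there are several components. The asymptotic qubit rates are
$$\tfrac12\big(S(A)+S(A|CY)\big)\qquad\text{and}\qquad S(A|Y).\tag{1}$$
The first holds with free entanglement [2]. The second holds with free classical communication, as Barnum, Hayden, Jozsa and Winter [3] showed for blind sources.

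Thus two equiprobable orthogonal states cost half a qubit with entanglement, while two states with overlap $10^{-10}$ cost practically a full qubit. Yet a million signals cannot reveal which of these sources is in use. So the convergence to (1) is not uniform, and (1) can be wrong at first order at any given block length. Is there a single-letter formula that is accurate for all sources at once?

The closest earlier result is Kuroiwa's exponential strong converse for blind compression with and without entanglement [4]; see [5] for the visible case. There the source is fixed and the constants depend on it. The sensitivity of blind compression to small errors has been studied through lower bounds [6], examples with per-letter error [7], and rate–distortion functions [8], [9]. A per-letter converse, like that of [2], uses block fidelity $f$ only to infer fidelity $f$ for each letter. Acting letter by letter, however, requires fidelity $f^{1/n}$. For almost reducible sources, the two resulting bounds can differ by the whole jump.

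We show that $f^{1/n}$ is the right value, even for encoders acting on the whole block (Theorems 4 and 7), and then evaluate the formula near a reducible source (Theorem 10). The first converse builds on a Hölder bound of Berta, Cheng, Rubboli and Tomamichel [10], and on the semidefinite duality behind parallel repetition of XOR games [11]. The second uses an inequality of King [12].

**Further notation.** All spaces have finite dimension, and $|A|\ge2$. Logarithms are natural, so a qubit counts as $\ln2$, and $h$ is the binary entropy. For positive operators, $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. The angle $\arccos F$ is a metric on states. We write $\|\cdot\|_a$ for Schatten (quasi-)norms and $\circ$ for the entrywise product. Inverses are taken on supports, and identity factors are often omitted. The purified source and its Gram matrix are
$$|\omega\rangle^{RAC}=\sum_x\sqrt{p(x)}\,|x\rangle|\phi_x\rangle,\qquad \Gamma=\omega^R,\qquad \Gamma_{xx'}=\sqrt{p(x)p(x')}\,\langle\phi_{x'}|\phi_x\rangle .$$

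## II. Assisted compression at finite block length

An *entanglement-assisted code* consists of a maximally entangled state of Schmidt rank $K$ on $A_0B_0$, an encoding channel $A^nC^nA_0\to C^nM$, and a decoding channel $\mathcal D:MB_0\to A^n$. Its rates are $Q=\frac1n\ln|M|$ and $E=\frac1n\ln K$. A *classically assisted code* has no entanglement, but Alice may send a classical message of any finite size along with $M$.

If the output on input $\phi_{x^n}$ is $\xi_{x^n}^{A^nC^n}$, the fidelity of the code is, as in [2],
$$\overline F=\sum_{x^n}p(x^n)F(\phi_{x^n},\xi_{x^n}).$$
For $0<f<1$, let $Q_{\rm ea}(n,f)$ and $Q_{\rm cl}(n,f)$ be the least $Q$ with $\overline F\ge f$ in the two models. Put
$$D=\frac1n\ln\frac1f,\qquad \ell=\ln(2|A|),\qquad \epsilon=\frac{f(1-f)}n,\qquad \delta=\ell\sqrt{\frac{\ln(1/\epsilon)}n}.$$

Throughout, $O(\delta)$ hides only an absolute constant. In the coding theorems we may assume $\delta\le\ell/100$, since otherwise the lower bounds are empty and sending $A^n$ uncompressed meets the upper bounds. Then $\epsilon\le10^{-4}$ and $e^{-n\delta}\le\epsilon^{100}$.

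We need entropy estimates that do not depend on the conditioning system. Given a state $\theta^{AR}$, diagonalise $\theta^{AR}=\sum_i\lambda_i|u_i\rangle\langle u_i|$ and $1\otimes\theta^R=\sum_j\mu_j|v_j\rangle\langle v_j|$. The Nussbaum–Szkoła variable $N$ takes the value $\ln(\mu_j/\lambda_i)$ with probability $\lambda_i|\langle u_i|v_j\rangle|^2$. Its mean is $S(A|R)$. The following are variants of estimates in [13]–[15].

**Lemma 1.** *For states $\theta,\theta'$ on $AR$, $|t|\le1/\ell$ and $0<s\le1/\ell$:*

1. $\operatorname{Tr}(\theta^{AR})^{1+t}(\theta^R)^{-t}=\mathbb Ee^{-tN}\le\exp(-tS(A|R)+2t^2\ell^2)$.
2. $\|(\theta^R)^{s/2}\theta^{AR}(\theta^R)^{s/2}\|_{1/(1+s)}\le\exp(sS(A|R)+2s^2\ell^2)$.
3. $|S(A|R)_\theta-S(A|R)_{\theta'}|\le6\ell\sqrt{-\ln F(\theta,\theta')}$.

*Proof.* 1. Clearly $\mathbb Ee^N\le|A|$. Also $\mathbb Ee^{-N}\le|A|$, because $\theta^{AR}\le|A|\,1\otimes\theta^R$. Jensen's inequality gives $\mathbb Ee^{|N|/\ell}\le e$. Comparing power series,
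$$\mathbb Ee^{-tN}\le1-t\,\mathbb EN+(e-1)t^2\ell^2,\qquad \mathbb EN^2\le4\ell^2.$$

2. Purify $\theta$ with $R'$. Since $(\theta^R)^{s/2}|\theta\rangle=(\theta^{AR'})^{s/2}|\theta\rangle$, the operator in the norm has the same non-zero spectrum as $\operatorname{Tr}_A(\theta^{AR'})^{1+s}$. By Hölder's inequality its norm is at most $\operatorname{Tr}(\theta^{AR'})^{1+s}(\theta^{R'})^{-s}$. Apply point 1 and $S(A|R')=-S(A|R)$.

3. Join optimal purifications by a unit-speed arc, of length $\arccos F\le\sqrt{-2\ln F}$. The eigenvalues of the marginals are analytic along it. Outside finitely many points, the derivative of $S(A|R)$ is therefore $-2\operatorname{Re}\langle\dot\theta|\ln\theta^{AR}-\ln\theta^R|\theta\rangle$. Its modulus is at most $2\sqrt{\mathbb EN^2}\le4\ell$. ∎

For independent copies of $N$, the Chernoff bound with $t=\pm2\delta/\ell^2$ gives
$$\Pr\Big\{\Big|\sum_{i=1}^nN_i-nS(A|R)\Big|>8n\delta\Big\}\le2\epsilon^8.\tag{2}$$

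## III. Optimal quantum rate with entanglement

In [2], Alice first writes $Y$ into a register, which causes no disturbance. We let her attempt to write an arbitrary quantum record of $x$.

**Definition 2.** A *marking* $w$ is a family of unit vectors $|w_x\rangle=\sum_za_z(x)|z\rangle$ in a space $W$. The marked source, the correlation matrix and the *disturbance* are
$$|\omega_w\rangle=\sum_x\sqrt{p(x)}\,|x\rangle|\phi_x\rangle|w_x\rangle,\qquad G_{xx'}=\langle w_{x'}|w_x\rangle,\qquad \Delta(w)=-\ln F(\Gamma,\Gamma\circ G).$$
Let $Z$ be the outcome of measuring $W$ in the basis $|z\rangle$. For $u\ge0$ define
$$q_{\rm ea}(u)=\min_{\Delta(w)\le u}\tfrac12\big(S(A)+S(A|CW)\big),\qquad q_{\rm cl}(u)=\min_{\Delta(w)\le u}S(A|Z).$$

Here $G=\sum_z|a_z\rangle\langle a_z|$ ranges over all positive semidefinite matrices with unit diagonal. By purity, $S(A)+S(A|CW)=I(A:R)$. Since $\omega_w^R=\Gamma\circ G$, Uhlmann's theorem gives
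$$e^{-\Delta(w)}=\max_V|\langle\omega_w|V|\omega\rangle|,\tag{3}$$
where $V:AC\to ACW$ is an isometry.

**Lemma 3.** *Let $q$ be $q_{\rm ea}$ or $q_{\rm cl}$.*

1. *The minimum is attained with $|W|\le|\mathcal X|^2+1$.*
2. *The function $q$ is convex, non-increasing and continuous, with values in $[0,S(A)]$.*
3. *The values $q_{\rm ea}(0)$ and $q_{\rm cl}(0)$ are the rates (1).*
4. *The numbers $D_\pm=-\frac1n\ln(f\mp\epsilon)$ satisfy $|q(D_\pm)-q(D)|\le\delta$ and $\ell\sqrt{D_+}\le2\delta$.*

*Proof.* 1. The first objective depends only on $G$. Both $G$ and $S(A|Z)$ are sums over $z$ of functions of $a_z$ that are homogeneous of degree two. Apply Carathéodory's theorem for cones, and then compactness.

2. Weighted direct sums of markings mix $G$, $\omega_w^{RA}$ and $S(A|Z)$ linearly. The fidelity and $S(A|R)$ are concave and $S(A)$ is fixed, so $q$ is convex. Monotonicity and the range are immediate. Compactness gives continuity at zero.

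3. We have $\Delta(w)=0$ exactly when $\Gamma\circ G=\Gamma$, that is, when $|w_x\rangle$ depends only on $y(x)$. By data processing, $|w_x\rangle=|y(x)\rangle$ is then optimal.

4. From $1-f\le\ln(1/f)$ we get $|D_\pm-D|\le2D/n$. Convexity gives $0\le q(u)-q(u')\le(1-u/u')\ell$ for $u<u'$. Finally, $2\ell/n\le\delta$ and $D\le\delta^2/\ell^2$. ∎

**Theorem 4.** *For every source, every $n$ and every $0<f<1$, each entanglement-assisted code with $\overline F\ge f$ satisfies*
$$Q\ge q_{\rm ea}(D)-O(\delta),\qquad Q+E\ge S(A)-O(\delta).$$
*There is such a code with $Q\le q_{\rm ea}(D)+O(\delta)$ and $E\le S(A)-q_{\rm ea}(D)+O(\delta)$. In particular,*
$$Q_{\rm ea}(n,f)=\min_{w:\ F(\Gamma,\Gamma\circ G)\ge f^{1/n}}\tfrac12\big(S(A)+S(A|CW)\big)+O(\delta).$$

We construct the code now and prove the converse after two lemmas.

*Proof of achievability.* Let $w$ attain $r=q_{\rm ea}(D_-)$, and put $\theta=\omega_w^{\otimes n}$. First suppose that Alice holds her part of $\theta$. We transfer $A^n$ by state splitting [16], keeping track of the errors.

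By [13, Thm. 7], the smooth min-entropy with purified distance $\eta$ is at least
$$-\tfrac1t\ln\operatorname{Tr}(\theta^{A^nR^n})^{1+t}(\theta^{R^n})^{-t}-\tfrac1t\ln(2/\eta^2),\qquad 0<t\le1 .$$
Take $\eta=\epsilon^4$ and $t=2\delta/\ell^2$, and use Lemma 1.1. Then project $A^n$ onto the eigenvalues of $\theta^{A^n}$ that are at least $e^{-n(S(A)+8\delta)}$. By (2), we obtain a subnormalised $\tilde\theta$ on this subspace and a state $\beta$ with
$$\|\tilde\theta-\theta^{A^nR^n}\|_1\le5\epsilon^4,\qquad \tilde\theta\le e^{-H_0}\,1\otimes\beta^{R^n},\qquad H_0=n\big(S(A|R)_{\omega_w}-9\delta\big).$$

Choose $K=\lceil e^{n(S(A)-r)}\rceil$ and $|M|=\lceil e^{n(r+10\delta)}\rceil$. The decoupling theorem [17] gives an embedding of the subspace into $MB_0$ with
$$\big\|\tilde\theta^{B_0R^n}-\tfrac1K1\otimes\tilde\theta^{R^n}\big\|_1\le\big(e^{-H_0}K/|M|\big)^{1/2}\le\sqrt{2e^{-n\delta}}\le\epsilon^4 .$$
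So the projected and normalised $\theta$ has a $B_0R^n$ marginal within $14\epsilon^4$ of the initial one. By Uhlmann's theorem, Alice can prepare it approximately by a local isometry. She sends $M$, and Bob undoes the embedding. The output is within angle $\epsilon$ of $\theta$.

On the actual source, Alice first applies $V^{\otimes n}$, with $V$ optimal in (3). The result has fidelity at least $f+\epsilon$ with $\theta$. By monotonicity and the triangle inequality for the angle, the final state has fidelity at least $f$ with $\theta$. Discarding $W^n$ and dephasing $R^n$ gives $\overline F\ge f$. Lemma 3.4 gives the rates. ∎

For a convex non-increasing function $r$ on $[0,\infty)$, put
$$\Lambda_r(s)=\sup_{u\ge0}\big\{-2u-s\,r(u)+6s\ell\sqrt u\big\}+3s^2\ell^2 .$$
The next lemma holds however steep $r$ is. This is what makes both converses uniform.

**Lemma 5.** *If a real number $\gamma$ satisfies $-2D_+\le s\gamma+\Lambda_r(s)$ for all $0<s\le1/\ell$, then $\gamma\ge r(D_+)-20\delta$.*

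*Proof.* Let $-\mu\le0$ be the slope of a supporting line of $r$ at $D_+$. Choose $2/s=\mu+2\ell/\sqrt{D_+}$, so that $s\le\sqrt{D_+}/\ell\le1/\ell$. Then
$$\begin{aligned}\gamma&\ge\inf_u\Big\{r(u)+\tfrac2s(u-D_+)-6\ell\sqrt u\Big\}-3s\ell^2\\&\ge r(D_+)+\inf_u\Big\{\frac{2\ell(u-D_+)}{\sqrt{D_+}}-6\ell\sqrt u\Big\}-3\ell\sqrt{D_+}\\&=r(D_+)-\tfrac{19}2\ell\sqrt{D_+}.\end{aligned}$$
Now use Lemma 3.4. ∎

**Lemma 6.** *Let $\zeta\ge0$ on $R^nA^n$ satisfy $\zeta^{R^n}\le\Gamma^{\otimes n}$ and $\zeta\le\lambda\,\Gamma^{\otimes n}\otimes1$. Let $\Omega$ be the $n$-fold source with any marking $(w_{x^n})$, not necessarily a product. Then, for $0<s\le1/\ell$,*
$$F(\zeta,\Omega^{R^nA^n})^2\le\lambda^s\exp\big(nsS(A)+n\Lambda_{2q_{\rm ea}}(s)\big).$$

*Proof.* Put $\alpha=1/(1+s)$ and $b=1/(1-s)$. The operator $\hat\omega_G=\Gamma^{1/2}\omega_w^{RA}\Gamma^{1/2}$ is the image of $G$ under a completely positive map. The corresponding operator $\hat\Omega$ is the image of the correlation matrix $G_n$ of $(w_{x^n})$ under the $n$-th tensor power of this map. For $L>0$ on $R$ with $\|L\|_b\le1$, define
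$$m(L)=\max_G\|L^{-1/2}\hat\omega_GL^{-1/2}\|_\alpha,\qquad L_n=L^{\otimes n}.$$

*Step 1: eliminating $\zeta$.* This is the argument of [10, Lemma 4.1]. Write $\zeta=(\Gamma^{1/2})^{\otimes n}J(\Gamma^{1/2})^{\otimes n}$ with $0\le J\le\lambda$ and $\operatorname{Tr}_{A^n}J\le1$. Hölder's inequality gives
$$F(\zeta,\Omega^{R^nA^n})^2=F(J,\hat\Omega)^2\le\|L_n^{1/2}JL_n^{1/2}\|_b\;\|L_n^{-1/2}\hat\Omega L_n^{-1/2}\|_\alpha .\tag{4}$$
By the Araki–Lieb–Thirring inequality, the $b$-th power of the first factor is at most $\operatorname{Tr}L_n^bJ^b\le\lambda^{b-1}$. So that factor is at most $\lambda^s$.

*Step 2: the second factor is at most $m(L)^n$.* For $O\ge0$, Hölder's inequality and its equality case give
$$\|O\|_\alpha=\inf\{\operatorname{Tr}TO:\ T>0,\ \|T^{-1}\|_{1/s}\le1\}.$$
The set of these $T$ is convex, and the set of correlation matrices is convex and compact. Fix $m>m(L)$. By the minimax theorem, a single such $T$ satisfies $\operatorname{Tr}TL^{-1/2}\hat\omega_GL^{-1/2}<m$ for all $G$.

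The left side equals $\operatorname{Tr}BG$ for some $B\ge0$. Semidefinite duality gives a diagonal matrix $d\ge B$ with $\operatorname{Tr}d\le m$. Using $T^{\otimes n}$ in the infimum, we get
$$\|L_n^{-1/2}\hat\Omega L_n^{-1/2}\|_\alpha\le\operatorname{Tr}B^{\otimes n}G_n\le\operatorname{Tr}d^{\otimes n}G_n\le m^n .$$

*Step 3: $L$ may depend on $G$.* The function $\operatorname{Tr}(L^{-1/2}\hat\omega_GL^{-1/2})^\alpha$ is concave in $G$. It is convex in $L$: for invertible $\hat\omega_G$ it equals $\operatorname{Tr}(\hat\omega_G^{-1/2}L\hat\omega_G^{-1/2})^{-\alpha}$, and the general case is a limit. By Sion's theorem,
$$\inf_Lm(L)=\max_G\inf_L\|L^{-1/2}\hat\omega_GL^{-1/2}\|_\alpha .$$

*Step 4: evaluation.* Fix a marking $w$, and put $\Gamma'=\Gamma\circ G$ and $g=e^{-\Delta(w)}$. If $g=0$ then $\hat\omega_G=0$. Otherwise take the polar decomposition $\Gamma^{1/2}\Gamma'^{1/2}=g\pi U$, with $\pi$ a state and $U$ unitary. The vector
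$$|\theta\rangle=g^{-1}\pi^{-1/2}\Gamma^{1/2}|\omega_w\rangle$$
has $\theta^R=\pi$. Let $L$ tend to $\pi^{1-s}$ through admissible operators commuting with $\pi$. Lemma 1.2 gives
$$\inf_L\|L^{-1/2}\hat\omega_GL^{-1/2}\|_\alpha\le g^2\|\pi^{s/2}\theta^{RA}\pi^{s/2}\|_\alpha\le g^2e^{sS(A|R)_\theta+2s^2\ell^2}.$$

The overlap of $\theta$ with $\omega_w$, maximised over unitaries on $R$, is $\|\pi^{1/2}U\Gamma'^{1/2}\|_1$. It is at least $g$, because
$$g=\|g\pi^{3/2}\|_{2/3}=\|\pi^{1/2}U\Gamma'^{1/2}\Gamma^{1/2}\|_{2/3}\le\|\pi^{1/2}U\Gamma'^{1/2}\|_1\|\Gamma^{1/2}\|_2 .$$
With $u=\Delta(w)$, Lemma 1.3 now gives
$$S(A|R)_\theta\le S(A|R)_{\omega_w}+6\ell\sqrt u\le S(A)-2q_{\rm ea}(u)+6\ell\sqrt u .$$
Thus $\ln\inf_Lm(L)\le sS(A)+\Lambda_{2q_{\rm ea}}(s)$. Together with (4), this proves the lemma. ∎

*Proof of the converse part of Theorem 4.* Dilate the whole code to an isometry $V:A^nC^n\to A^nC^nW$, and put $|\xi\rangle=V|\omega\rangle^{\otimes n}$. Let $|w_{x^n}\rangle$ be the unit vector along $\langle\phi_{x^n}|V|\phi_{x^n}\rangle\in W$, chosen arbitrarily if this vanishes. The marked source $\Omega$ satisfies
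$$\langle\Omega|\xi\rangle=\overline F\ge f.\tag{5}$$

Let $\tau=\mathcal D(1/(|M|K))$. Before decoding, the state of $R^nMB_0$ is at most $|M|\,\Gamma^{\otimes n}\otimes1^M\otimes1^{B_0}/K$. Hence $\xi^{R^nA^n}\le e^{2nQ}\Gamma^{\otimes n}\otimes\tau$.

Let $P$ project onto the eigenvalues of $\tau$ that are at most $e^{-n(S(A)-9\delta)}$. Then $1-P$ has rank at most $e^{n(S(A)-9\delta)}$. Since $\Omega^{A^n}=(\omega^A)^{\otimes n}$, (2) gives
$$\langle\Omega|1-P|\Omega\rangle\le2\epsilon^8+e^{-n\delta}\le\epsilon^2 .$$
Therefore $|\langle\Omega|P|\xi\rangle|\ge f-\epsilon=e^{-nD_+}$.

Apply Lemma 6 to $\zeta=P\xi^{R^nA^n}P$, with $\lambda=e^{n(2Q-S(A)+9\delta)}$. It gives
$$-2D_+\le s(2Q+9\delta)+\Lambda_{2q_{\rm ea}}(s).$$
Lemmas 5 and 3.4 yield $Q\ge q_{\rm ea}(D)-O(\delta)$.

Finally, $\xi_{x^n}^{A^n}\le e^{n(Q+E)}\tau$ for each $x^n$. So
$$e^{-nD_+}\le\sum_{x^n}p(x^n)\sqrt{\langle\psi_{x^n}|P\xi_{x^n}^{A^n}P|\psi_{x^n}\rangle}\le e^{n(Q+E-S(A)+9\delta)/2}.$$
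As $D_+\le\delta$, this is the bound on $Q+E$. ∎

## IV. Optimal quantum rate with classical communication

The same constraint on markings governs the model of [3], here with side information.

**Theorem 7.** *For every source, every $n$ and every $0<f<1$,*
$$Q_{\rm cl}(n,f)=\min_{w:\ F(\Gamma,\Gamma\circ G)\ge f^{1/n}}S(A|Z)+O(\delta).$$

*Proof of achievability.* Let $w$ attain $q_{\rm cl}(D_-)$. Alice applies $V^{\otimes n}$ as before, measures $W^n$ and sends $z^n$. Consider the state of $A^n$ in $\omega_w^{\otimes n}$ given $z^n$. She compresses onto its eigenvalues that are at least $e^{-n(S(A|Z)+8\delta)}$. By (2), with $Z$ as the conditioning system, this changes the measured state $\omega_w^{\otimes n}$ by an angle of at most $\epsilon$. The triangle inequality again gives $\overline F\ge f$. ∎

For the converse, we first find a single-letter certificate and then extend it to blocks by induction. For a state $\tau$ on $A$, put $c_\tau(x)=-\langle\psi_x|\ln\tau|\psi_x\rangle$, which is $+\infty$ if $\psi_x$ is not in the support of $\tau$.

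**Lemma 8.** *Let $0<s\le1/\ell$ and $m>\exp\Lambda_{q_{\rm cl}}(s)$. There are $H>0$ with $\operatorname{Tr}H^{-1}\Gamma\le1$ and a diagonal $d\ge0$ with $\operatorname{Tr}d\le m$, such that $B=H\circ\Gamma^{T}\ge0$ satisfies*
$$\langle a|B|a\rangle\le\sum_{x:\,c_\tau(x)<\infty}d_x\,e^{sc_\tau(x)}|a(x)|^2\tag{6}$$
*for every state $\tau$ and every vector $a$ that vanishes where $c_\tau=\infty$.*

*Proof.* For $k\in\mathbb R_{\ge0}^{\mathcal X}$, let $\mathcal G(k)$ consist of the finite sums $G=\sum_z|a_z\rangle\langle a_z|$ for which there are states $\tau_z$ with
$$\sum_z|a_z(x)|^2e^{sc_{\tau_z}(x)}\le k_x\quad\text{for all }x,$$
where $0\cdot\infty=0$. This set is convex and bounded. We claim that
$$2\ln F(\Gamma,\Gamma\circ G)\le\Lambda_{q_{\rm cl}}(s)\qquad\text{for }G\in\mathcal G(\mathbf 1).\tag{7}$$

The set $\mathcal G(\mathbf 1)$ contains a positive multiple of the identity, so by continuity we may assume that all $G_{xx}>0$. We may also assume that the fidelity is non-zero. Normalise the vectors $\sum_za_z(x)|z\rangle$ to obtain a marking $w$, and put $\bar c(x)=\sum_z\Pr(z|x)c_{\tau_z}(x)$. Jensen's inequality gives $G_{xx}\le e^{-s\bar c(x)}$. By Uhlmann's theorem, for some isometry $V$,
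$$F(\Gamma,\Gamma\circ G)\le\sum_xp(x)f_xe^{-s\bar c(x)/2},\qquad f_x=|\langle\phi_x,w_x|V|\phi_x\rangle|\le1 .$$

Write $\sum_xp(x)f_x=e^{-u}$. After adjusting the phases of the $w_x$, which does not affect $Z$, (3) gives $\Delta(w)\le u$. Hence $S(A|Z)\ge q_{\rm cl}(u)$.

Define distributions $p'\propto pf_x$ and $p''\propto p'e^{-s\bar c/2}$, and let $\chi$ be the relative entropy of $p''$ with respect to $p'$. Then $F(p,p')\ge e^{-u/2}$, $F(p',p'')\ge e^{-\chi/2}$, and
$$2\ln F(\Gamma,\Gamma\circ G)\le-2u-s\,\mathbb E_{p''}\bar c-2\chi .$$
By Klein's inequality, $\mathbb E_{p''}\bar c$ is at least $S(A|Z)$ computed with the prior $p''$. Two applications of Lemma 1.3 give
$$\mathbb E_{p''}\bar c\ge q_{\rm cl}(u)-6\ell\sqrt{u/2}-6\ell\sqrt{\chi/2}.$$
Since $6s\ell\sqrt{\chi/2}-2\chi\le\frac94s^2\ell^2$, claim (7) follows.

Alberti's formula [18] states that
$$F(\Gamma,\Gamma')^2=\inf\{\operatorname{Tr}H\Gamma':\ H>0,\ \operatorname{Tr}H^{-1}\Gamma\le1\}.\tag{8}$$
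By (7) and the minimax theorem on the closure of $\mathcal G(\mathbf 1)$, a single $H$ satisfies $\operatorname{Tr}BG=\operatorname{Tr}H(\Gamma\circ G)\le m$ on this set.

The function $\varphi(k)=\sup_{G\in\mathcal G(k)}\operatorname{Tr}BG$ is finite, concave, monotone and homogeneous of degree one. A supergradient $d$ at $\mathbf 1$ therefore satisfies $d\ge0$, $\sum_xd_x=\varphi(\mathbf 1)\le m$ and $\varphi(k)\le\sum_xd_xk_x$. Taking $G=|a\rangle\langle a|$ gives (6). ∎

**Lemma 9.** *Let $B,d$ be as in Lemma 8, and put $t=\delta/\ell^2$. For every non-empty $\mathcal S\subset\mathcal X^j$ there are a number $v$ and a mixture $\rho$ of the states $\psi_{x^j}$, $x^j\in\mathcal S$, such that:*

1. $\langle b|B^{\otimes j}|b\rangle\le e^{sv}\langle b|d^{\otimes j}|b\rangle$ *for all vectors $b$ supported on $\mathcal S$.*
2. $\operatorname{Tr}\rho^{1+t}\le\exp(-tv+8jt^2\ell^2)$.

*Proof.* For $j=0$ take $v=0$. For $j\ge1$, let $x$ range over the first letters occurring in $\mathcal S$. Let $v_x,\rho_x$ be given by induction for the set of continuations of $x$. Define
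$$v=\max_\nu\Big\{S\Big(\sum_x\nu(x)\psi_x\Big)+\sum_x\nu(x)v_x\Big\},$$
where $\nu$ is a probability distribution. For an optimal $\nu$, put $\tau=\sum_x\nu(x)\psi_x$ and $\rho=\sum_x\nu(x)\psi_x\otimes\rho_x$. Differentiating towards the point mass at $x$ gives
$$c_\tau(x)+v_x\le v .\tag{9}$$
Averaging over $\nu$ shows that equality holds whenever $\nu(x)>0$.

1. Write $|b\rangle=\sum_x|x\rangle|b_x\rangle$, and tensor the operator inequality (6) with $B^{\otimes(j-1)}\ge0$. This gives
$$\langle b|B^{\otimes j}|b\rangle\le\sum_xd_xe^{sc_\tau(x)}\langle b_x|B^{\otimes(j-1)}|b_x\rangle .$$
Now use the induction hypothesis and (9).

2. We use King's argument [12]. With $\Psi=\sum_x\sqrt{\nu(x)}|\psi_x\rangle\langle x|$ we have $\rho=\Psi(\bigoplus_x\rho_x)\Psi^\dagger$ and $(\Psi^\dagger\Psi)^{1+t}=\Psi^\dagger\tau^t\Psi$. The Araki–Lieb–Thirring inequality gives
$$\begin{aligned}\operatorname{Tr}\rho^{1+t}&\le\sum_x\nu(x)\langle\psi_x|\tau^t|\psi_x\rangle\operatorname{Tr}\rho_x^{1+t}\\&\le e^{-tv+8(j-1)t^2\ell^2}\sum_x\nu(x)\langle\psi_x|\tau^t|\psi_x\rangle e^{tc_\tau(x)},\end{aligned}$$
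where the second line uses the induction hypothesis and equality in (9). By the Cauchy–Schwarz and Jensen inequalities, the last sum is at most $(\operatorname{Tr}\tau^{1+2t}\operatorname{Tr}\tau^{1-2t})^{1/2}$. Lemma 1.1 bounds this by $e^{8t^2\ell^2}$. ∎

*Proof of the converse part of Theorem 7.* Let $z$ comprise the classical message and Kraus indices of the encoder and the decoder. The Kraus operators $V_z$ of the whole code satisfy $V_z=P_zV_z$, for projectors $P_z$ on $A^n$ of rank at most $e^{nQ}$. Use the dilation $V=\sum_zV_z\otimes|z\rangle$, and the marking $\sum_za_z(x^n)|z\rangle$ from (5).

Let $b_z$ be the restriction of $a_z$ to
$$\mathcal S_z=\{x^n:\ \langle\psi_{x^n}|P_z|\psi_{x^n}\rangle\ge\epsilon^2\}.$$
For each $x^n$, the omitted terms contribute at most $\epsilon\sum_z|a_z(x^n)|\,\|V_z|\phi_{x^n}\rangle\|\le\epsilon$ to the overlap. Put $G_n=\sum_z|b_z\rangle\langle b_z|$. Passing to the marginals on $R^n$, and using (8) with $H^{\otimes n}$, we get
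$$(f-\epsilon)^2\le F(\Gamma^{\otimes n},\Gamma^{\otimes n}\circ G_n)^2\le\sum_z\langle b_z|B^{\otimes n}|b_z\rangle .$$

Apply Lemma 9 to each non-empty $\mathcal S_z$. Hölder's inequality gives $\epsilon^2\le\operatorname{Tr}P_z\rho\le e^{nQt/(1+t)}\|\rho\|_{1+t}$. So by point 2,
$$v\le nQ+8nt\ell^2+\tfrac4t\ln\tfrac1\epsilon=n(Q+12\delta).$$
Point 1 and $\sum_z|b_z(x^n)|^2\le1$ then give $(f-\epsilon)^2\le e^{sn(Q+12\delta)}m^n$. Letting $m$ decrease to its bound,
$$-2D_+\le s(Q+12\delta)+\Lambda_{q_{\rm cl}}(s).$$
Lemmas 5 and 3.4 finish the proof. ∎

## V. The critical window

Since the theorems are uniform, the source may now vary with $n$. Fix $p$, $A$ and $C$, and let the signal vectors depend on a real parameter $\vartheta$. Assume that they are differentiable at $\vartheta=0$, and that $\Gamma_\vartheta$ has constant rank near $0$. The rank condition holds, for instance, if the $\phi_x(0)$ are linearly independent or span $AC$. Asymptotic estimates in this section may depend on the family.

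Let $Y$ refer to the source at $\vartheta=0$, so that $\Gamma_0$ is block diagonal in $y$. Diagonalise each block, with eigenvalues $\lambda_i$, and write the derivative $\dot\Gamma$ in this basis. For $y\ne y'$ define
$$\kappa_{yy'}=\frac12\sum_{\lambda_i,\lambda_j>0}\frac{|\dot\Gamma_{ij}|^2}{\lambda_i+\lambda_j},\qquad \kappa'_{yy'}=\sum_{\text{exactly one of }\lambda_i,\lambda_j>0}\frac{|\dot\Gamma_{ij}|^2}{\lambda_i+\lambda_j},$$
with $i$ in block $y$ and $j$ in block $y'$. For a marking that depends only on $y$, put
$$\mathcal E(w)=\sum_{y<y'}\Big[\kappa_{yy'}\big|1-\langle w_y|w_{y'}\rangle\big|^2+\kappa'_{yy'}\big(1-\operatorname{Re}\langle w_y|w_{y'}\rangle\big)\Big].$$

**Theorem 10.** *For such a family, use the source $\vartheta_n$ at block length $n$, where $n\vartheta_n^2\to t\in(0,\infty)$. Then for fixed $0<f<1$,*
$$Q_{\rm ea}(n,f)\to\min\tfrac12\big(S(A)+S(A|CW)\big),\qquad Q_{\rm cl}(n,f)\to\min S(A|Z).$$
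*The entropies are those of the source at $\vartheta=0$. Both minima range over markings that depend only on $y$ and satisfy $t\,\mathcal E(w)\le\ln(1/f)$.*

*Proof.* By Theorems 4 and 7, we need the limits of $q_{\rm ea}$ and $q_{\rm cl}$ at $D=(u+o(1))\vartheta^2$, where $u=\ln(1/f)/t$ and $\vartheta=\vartheta_n$.

Put $\Theta=\Gamma_\vartheta\circ G-\Gamma_\vartheta$, and let $\Pi_\vartheta$ project onto the kernel of $\Gamma_\vartheta$. Apply the second-order expansion of the fidelity [19] on the support of $\Gamma_\vartheta$, and use $\operatorname{Tr}\Theta=0$. Whenever $\Theta=O(\vartheta)$, this gives
$$1-e^{-\Delta(w)}=\frac12\operatorname{Tr}\Pi_\vartheta\Theta+\frac14\sum_{\lambda_i,\lambda_j>0}\frac{|\Theta_{ij}|^2}{\lambda_i+\lambda_j}+o(\vartheta^2).\tag{10}$$
Here $\operatorname{Tr}\Pi_\vartheta\Theta=\|\Pi_\vartheta|\omega_w\rangle\|^2$. By the rank condition,
$$\Pi_\vartheta=\Pi_0-\vartheta\big(\Gamma_0^{-1}\dot\Gamma\Pi_0+\Pi_0\dot\Gamma\Gamma_0^{-1}\big)+o(\vartheta).$$

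Suppose that $w$ depends only on $y$. Then the diagonal blocks of $\Theta$ vanish, so $\operatorname{Tr}\Pi_0\Theta=0$. The other blocks are $\Theta_{ij}=\vartheta\dot\Gamma_{ij}(G_{yy'}-1)+o(\vartheta)$. Substituting in (10),
$$\Delta(w)=\vartheta^2\mathcal E(w)+o(\vartheta^2).$$
If $\mathcal E(w)\le u$, mixing in a small weight of the constant marking makes the inequality strict, and the result is feasible for large $n$. Letting that weight tend to zero proves the upper bounds.

Conversely, let $w^n$ be optimal markings, in the bounded dimension given by Lemma 3.1. Pass to a subsequence along which the rate tends to its lower limit and $w^n\to w$. The limit has zero disturbance at $\vartheta=0$, so it depends only on $y$. It suffices to show that $\mathcal E(w)\le u$.

The Fuchs–van de Graaf inequality gives $\Theta=O(\vartheta)$ for $w^n$, so (10) applies. The off-diagonal blocks of $\Theta$ agree with those for $w$ up to $o(\vartheta)$. Hence the second term of (10) is at least its value for $w$, up to $o(\vartheta^2)$.

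For the first term, let $E_y$ project $R$ onto block $y$, and let $P_y$ project $AC$ onto the span of the $\phi_x(0)$ in that block. Consider the projector $T=\sum_{y\ne y'}E_y\otimes P_{y'}$. The vector $T\Pi_\vartheta|\omega_{w^n}\rangle$ is linear in the marking, with coefficients that vanish at $\vartheta=0$ and are differentiable there. Replacing $w^n$ by $w$ therefore changes it by $o(\vartheta)$. Since $\Pi_\vartheta|\omega\rangle=0$, we also have
$$\Pi_\vartheta|\omega_w\rangle=\sum_{y\ne y'}E_y\Pi_\vartheta E_{y'}|\omega\rangle\otimes\big(|w_{y'}\rangle-|w_y\rangle\big).$$
As $E_y\Pi_\vartheta E_{y'}=O(\vartheta)$, this vector lies in the range of $T$ up to $o(\vartheta)$. Thus
$$\|\Pi_\vartheta|\omega_{w^n}\rangle\|\ge\|\Pi_\vartheta|\omega_w\rangle\|-o(\vartheta).$$
Altogether $\Delta(w^n)\ge\vartheta^2\mathcal E(w)-o(\vartheta^2)$, as required. ∎

## VI. Discussion

For a fixed source, Lemma 3 shows that our formulas tend to (1) at every fidelity $0<f<1$. This recovers the rates of [2], [3] with a strong converse, in agreement with [4]. The simplest varying source shows what this limit hides.

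**Corollary 11.** *Consider a blind source of two equiprobable qubit states with overlap $\vartheta_n$, where $n\vartheta_n^2\to t\in(0,\infty)$. Fix $0<f<1$ and put $\eta=\min\{\frac12,\sqrt{2\ln(1/f)/t}\}$. Then*
$$Q_{\rm ea}(n,f)\to\ln2-\tfrac12h(\eta),\qquad Q_{\rm cl}(n,f)\to h\Big(\tfrac12-\sqrt{\eta(1-\eta)}\Big).$$

*Proof.* Here $\kappa=\frac18$ and $\kappa'=0$. The least feasible value of $g=|\langle w_0|w_1\rangle|$ is therefore $1-2\eta$. For the first limit, $S(A|W)=\ln2-h(\frac{1-g}2)$.

For the second, put $b_z=2\sqrt{\Pr(0|z)\Pr(1|z)}$. Then $\mathbb Eb_Z\ge g$ and $S(A|Z)=\mathbb E\,h\big(\frac12-\frac12\sqrt{1-b_Z^2}\big)$. This function of $b_Z$ is convex and increasing [20]. Jensen's inequality gives the lower bound, and a binary symmetric $Z$ attains it. ∎

The single-letter tradeoff behind this example is the one studied by Fuchs and Peres [21]. For block compression it has three consequences.

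- The full saving of the orthogonal source survives exactly as long as $t\le2\ln(1/f)$.
- At the entanglement-assisted rate $\ln2-\frac12h(\eta)$ with $0<\eta<\frac12$, the best fidelity tends to $e^{-t\eta^2/2}$. So the strong converse is not uniform in the source.
- In the blind case of (1), entanglement saves half as much as classical communication. Here, as $\eta\to0$, the savings are asymptotic to $\frac12\eta\ln(1/\eta)$ and $2\eta$, so their ratio is unbounded. Entanglement makes use of the entropy of the quantum record $W$, while a classical channel can use only its accessible information.

Because the error term does not involve $|C|$, we can also determine how many spare copies of the signal a blind encoder needs.

**Corollary 12.** *Fix $p$, distinct states $\psi_x$ and $0<f<1$. Let $\sigma_x=\psi_x^{\otimes k_n}$, where $k_n/\ln n\to\beta\in(0,\infty)$, and suppose that no $|\langle\psi_x|\psi_{x'}\rangle|$ equals $e^{-1/(2\beta)}$. Let $Y_\beta$ be the component of $X$ in the graph joining pairs whose overlap exceeds this value. Then $Q_{\rm cl}(n,f)\to S(A|Y_\beta)$.*

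*Proof.* We have $\Gamma\to\operatorname{diag}p>0$. For $x\ne x'$, $\sqrt n|\Gamma_{xx'}|$ tends to infinity on edges and to zero otherwise. Marking by $Y_\beta$ gives $\Theta=o(n^{-1/2})$, so $\Delta=O(\|\Theta\|^2)=o(1/n)$ and this marking is feasible. Conversely, $\Delta\le D$ forces $\Theta=O(n^{-1/2})$, hence $G_{xx'}\to1$ on every edge. Any limit of optimal markings thus depends only on $Y_\beta$, and data processing gives $S(A|Z)\ge S(A|Y_\beta)$. ∎

A fixed number of copies leaves $Y$, and hence this rate, unchanged. On the scale $\ln n$, the rate descends by a staircase to zero.

The first root law also holds for the mixed sources of [22], [23].

**Theorem 13.** *Let $\omega^{XAC}$ be any finite-dimensional state, and let the fidelity of a code be $F(\omega^{\otimes n},\xi^{X^nA^nC^n})$. Purify $\omega$ with $X'$ and put $R=XX'$. Then for all $n$ and $0<f<1$,*
$$Q_{\rm ea}(n,f)=\tfrac12\min I(A:R)_\Omega+O(\delta),$$
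*where the minimum is over states $\Omega^{RAC}$ with $\Omega^{XAC}=\omega^{XAC}$ and $F(\Omega^R,\omega^R)\ge f^{1/n}$.*

*Proof.* In Section III, keep $\Gamma=\omega^R$ and replace marked sources by purifications of extensions $\Omega^{RAC}$ of $\omega^{XAC}$, with $\Omega^R$ in place of $\Gamma\circ G$. These extensions form a compact convex set with a fixed $A$ marginal, so Lemma 3.2 and 3.4 remain valid. In the achievability proof, trace out $X'^n$ instead of dephasing. In the converse, Uhlmann's theorem supplies an extension of $(\omega^{XAC})^{\otimes n}$ satisfying (5).

The only other change in the bound on $Q$ is in Step 2 of Lemma 6. The linear functional is now $\operatorname{Tr}B\,\Omega^{RAC}$ with $B\ge0$. Duality gives $d^{XAC}$ with $B\le d\otimes1^{X'}$ and $\operatorname{Tr}d\,\omega^{XAC}\le m$. Taking tensor powers bounds the $n$-fold functional by $m^n$, as before. ∎

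Three questions remain open. First, we have not shown that the factor $\sqrt{\ln n}$ in the error is necessary. Secondly, Lemma 9 relies on pure signal states, and we do not know whether Theorem 7 has an analogue for mixed sources. Thirdly, our codes are designed for a known source. It would be interesting to find the cost in the critical window when the parties know the size of the perturbation but not its direction.
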